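# Computational Limits of Private and Robust Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which guarantees for private and robust alignment can be reached in polynomial time. Weng, He and Zhou (2025) showed that the private maximum-likelihood estimator has an optimal rate without de-biasing. They also showed that Huber corruption of effective level $\bar\alpha$ costs $\bar\alpha^2$ rather than $\bar\alpha$ in squared error. Both of their objectives are non-convex. Assuming local pseudorandom generators, we show that neither guarantee can be attained efficiently, even with linear rewards of logarithmic range $R$ and two responses per prompt.

For the privacy-only setting, their privacy cost $\zeta^2$ becomes $\min\{\zeta,e^R\zeta^2\}$ for every polynomial-time learner, and the convex de-biased log loss attains this rate. For the joint setting, we find a sharp threshold at $\bar\alpha=e^{-R}$. Above it, no efficient learner beats order $\bar\alpha$. Below it, a new efficient algorithm achieves $O(\bar\alpha^2)$. The lower bounds hold offline and online, for both orders of privacy and corruption, and for the KL-regularized suboptimality gap.

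## 1 Introduction

Preference labels are rarely observed cleanly. A user may randomize her answer to protect it, and an adversary may tamper with it. The tampering can happen before the randomization (CTL) or after it (LTC).

The sharpest general guarantees for these settings are due to Weng et al. (2025). Let $\epsilon$ be the privacy parameter and $\alpha$ the corruption level, and set

$$c=\frac{e^\epsilon+1}{e^\epsilon-1},\qquad v=\frac{c^2-1}{4},\qquad \zeta=\sqrt{\frac{vd}{n}},\qquad \bar\alpha=\begin{cases}\alpha&\text{under CTL},\\ c\alpha&\text{under LTC}.\end{cases}$$

With $n$ labels and a class of size $2^d$, their estimators learn the preference probabilities to squared error $O(d/n+\zeta^2+\bar\alpha^2)$, whatever the reward range $R$. This rate is statistically optimal. What remains to be improved is the running time, since their objectives are non-convex even for linear rewards.

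On the privacy side, earlier work used a de-biased log loss, which is convex (Chowdhury et al., 2024). Weng et al. show that de-biasing is statistically unnecessary.

> **Q1.** Can a polynomial-time learner match the private MLE?

**Contribution 1.** It cannot. The best polynomial-time privacy cost is $\min\{\zeta,e^R\zeta^2\}$, up to logarithms and arbitrarily small losses in the exponents of $d$ and $e^R$. The de-biased log loss attains it, and is therefore optimal among *all* efficient learners. The gap disappears without privacy.

On the corruption side, Weng et al. lowered the error floor from the $\bar\alpha$ of Zhou et al. (2025b) to $\bar\alpha^2$.

> **Q2.** Can the floor $\bar\alpha^2$ be reached in polynomial time?

**Contribution 2.** It cannot once $R$ exceeds $\log(1/\bar\alpha)$ by any constant factor. In that regime, the earlier floor $\bar\alpha$ is unavoidable for efficient learners with any polynomial number of labels.

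> **Q3.** Is $\log(1/\bar\alpha)$ the true boundary?

**Contribution 3.** It is. When $R$ falls below $\log(1/\bar\alpha)$ by any constant factor, we give a polynomial-time algorithm with floor $O(\bar\alpha^2)$. The optimal exponent of $\bar\alpha$ thus jumps from 2 to 1 where the corruption level meets the smallest preference probability.

**Table 1.** Squared error for linear rewards, for any fixed small $\gamma>0$. The first row assumes $\zeta\le1$ and omits the non-private term $d/n$, logarithms, and a factor $(de^R)^{-\gamma}$ in the lower bound. The first two lower bounds use Assumption 2.3. All upper bounds are unconditional.

| Scenario | Unlimited time (Weng et al.) | Polynomial time, lower bound | Polynomial time, upper bound |
|---|---|---|---|
| Privacy only | $\zeta^2$ | $\min\{\zeta,e^R\zeta^2\}$ | $R\min\{\zeta,e^R\zeta^2\}$ |
| Floor, $\bar\alpha\ge2e^{-(1-\gamma)R}$ | $\bar\alpha^2$ | $\bar\alpha$ | $R\bar\alpha$ |
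| Floor, $\bar\alpha\le(4e^R)^{-(1+\gamma)}$ | $\bar\alpha^2$ | $\bar\alpha^2$ | $\bar\alpha^2$ |

Related work is discussed in Appendix A, and the proofs are in Appendices B–D.

## 2 Preliminaries

We write $\sigma(t)=1/(1+e^{-t})$, and $\lesssim$ hides absolute constants. We often use

$$\tfrac14e^{-|t|}\le\sigma'(t)\le e^{-|t|},\qquad \sigma'(t')\ge e^{-|t-t'|}\sigma'(t).\tag{1}$$

### 2.1 Offline and Online Alignment

Each prompt $s$ has two responses $\tau_+,\tau_-$ and a known feature vector $x(s)\in\mathbb R^d$ with $\|x(s)\|_2\le1$. The reference policy $\pi_{\rm ref}$ is uniform, so concentrability and coverability are at most 2. For $\Lambda\ge R\ge1$, let

$$u_\theta(s)=\langle\theta,x(s)\rangle,\qquad\Theta=\{\theta:\|\theta\|_2\le\Lambda,\ |u_\theta(s)|\le R\text{ for all }s\}.$$

We assume that $x$, and a separation oracle for $\Theta$, are computable in polynomial time.

The unknowns are a prompt distribution $\rho$ and a parameter $\theta^\star\in\Theta$. With $u^\star=u_{\theta^\star}$, the rewards are $r(\tau_\pm)=(R\pm u^\star(s))/2\in[0,R]$. A clean sample consists of $s\sim\rho$ and a Bradley–Terry label $y\in\{-1,1\}$ with

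$$\mathbb P[y=1\mid s]=q(s):=\sigma(u^\star(s)).$$

The learner receives noisy versions of $n$ independent samples. These suffice to simulate $n$ rounds of either protocol of Weng et al., offline or online, because comparing a response with itself yields a fair coin. Our lower bounds therefore apply to both protocols.

A predictor $\hat q$ and a policy $\hat\pi$ are evaluated by

$$\mathcal E(\hat q)=\mathbb E_{s\sim\rho}\big[(\hat q(s)-q(s))^2\big],\qquad \mathrm{Gap}(\hat\pi)=\max_\pi J_\beta(\pi)-J_\beta(\hat\pi),$$

where $J_\beta(\pi)=\mathbb E_\pi[r(\tau)-\beta\log(\pi(\tau)/\pi_{\rm ref}(\tau))]$ and $\beta\in(0,1/2]$.

**Lemma 2.1.**

(a) *If $\hat q=\sigma(\hat u)$ with $|\hat u|\le R$, then the policy $\hat\pi(\tau_+\mid s)=\sigma(\hat u(s)/\beta)$ satisfies $\mathrm{Gap}(\hat\pi)\lesssim(R+1/\beta)\,\mathcal E(\hat q)$.*

(b) *Let $|u^\star(s)|\ge R/2$. If $\mathbf 1\{\hat q(s)>\frac12\}\ne\mathbf 1\{u^\star(s)>0\}$, the squared error at $s$ is at least $1/70$. If the same holds with $\hat\pi(\tau_+\mid s)$ in place of $\hat q(s)$, the gap at $s$ is at least $R/70$.*

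### 2.2 Privacy and Robustness in Alignment

Randomized response flips a label with probability $1/(1+e^\epsilon)$. Huber corruption replaces a label, with probability $\alpha<1/2$, by one that equals $1$ with probability $B_s$. The value $B_s$ may depend on the comparison, as the analysis of Weng et al. allows. CTL corrupts first, and LTC randomizes first. We assume $\bar\alpha\le1$ throughout.

Let $z$ be the observed label and put $Y=(1+cz)/2$. In both orders, a direct calculation gives

$$\big|\mathbb E[Y\mid s]-q(s)\big|\le\bar\alpha,\qquad Y^2=Y+v,\qquad|\sigma(t)-Y|\le c\ \text{ for all }t.\tag{2}$$

Our benchmark is the following consequence of Lemmas 3.1 and 3.3 of Weng et al. If $\theta^\star$ lies in a known finite set $\Theta_0$, then with probability at least $1-\delta$ the square-loss minimizer over $\Theta_0$ satisfies

$$\mathcal E\lesssim\frac{c^2\log(|\Theta_0|/\delta)}{n}+\bar\alpha^2.\tag{3}$$

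When $\alpha=0$, so does the private MLE. By Lemma 2.1(a), the same bound holds for the gap, up to a factor $R+1/\beta$.

### 2.3 Efficient Learners

In the lower bounds, $n,R,\epsilon,\alpha,\beta$ are functions of $d$ that are computable in time $\mathrm{poly}(d)$. We ignore exponentially small rounding errors.

**Definition 2.2.** An *efficient learner* runs in randomized time $\mathrm{poly}(d)$ and outputs a circuit computing an arbitrary predictor or policy. It *attains accuracy $\Delta$* on a family of instances if, for all large $d$ and every instance of dimension $d$, its output has $\mathcal E\le\Delta$ (respectively, $\mathrm{Gap}\le R\Delta$) with probability at least $2/3$.

We use the generator of Goldreich (2000). For a string $a$ and a tuple of indices $E$, let $a_E$ be the corresponding tuple of entries.

**Assumption 2.3 (Local pseudorandom generators).** There is a constant $H$ such that, for every integer $\ell\ge2$, some $k\le H\ell$ and some $P:\{0,1\}^k\to\{0,1\}$ have the following property. Draw $a\in\{0,1\}^m$ uniformly. Draw $m^\ell$ independent uniform $k$-tuples $E_i$ of distinct elements of $[m]$. Then no polynomial-time algorithm distinguishes the pairs $(E_i,P(a_{E_i}))$ from pairs $(E_i,o_i)$ with independent fair bits $o_i$, with advantage above $1/3$ for all large $m$.

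**Remark 2.4.** Without the bound on $k$, this is the main assumption of Daniely and Vardi (2021). With it, the assumption follows from the XOR-MAJ conjecture of Applebaum and Lovett (2016), which gives $k=41\ell+1$ (see Daniely and Vardi, Section 2.2). We need the bound only for the sharp coefficient of $R$, as Appendix E explains.

## 3 Hard Instances: Privacy and Corruption

Both lower bounds come from one construction. We encrypt a rare bit inside each prompt and use that bit as the label. At *every* prompt, the resulting label distribution is close to a linear Bradley–Terry model. Privacy noise or corruption then hides the discrepancy.

### 3.1 Hiding a Bit in a Prompt

Fix a predicate $P$ from Assumption 2.3, which is necessarily non-constant. Let $K=4k$ and $b=0^{2k}1^{2k}$. Let $\mathcal T$ be the set of $k$-tuples of distinct elements of $[K]$, and define

$$\mathcal T_o=\{T\in\mathcal T:P(b_T)=o\},\qquad W=\{w\in\{0,1\}^K:P(w_T)=P(b_T)\text{ for all }T\in\mathcal T\}.$$

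Every word of length $k$ equals some $b_T$, so $\mathcal T_0$ and $\mathcal T_1$ are both nonempty.

Let $\mathcal S_0$ be the set of $K$-tuples of distinct elements of $[m]$. Given a pair $(E,o)$ and a bit $\xi$, the procedure $\mathsf{Enc}(\xi;E,o)$ draws $T$ uniformly from $\mathcal T_{o\oplus\xi\oplus1}$. It then returns a uniform $s\in\mathcal S_0$ subject to $s_T=E$. Write $Q_{a,\xi}$ for the law of $s$ when $E$ is uniform and $o=P(a_E)$.

**Lemma 3.1.** *The set $W$ is $\{b\}$ or $\{b,\bar b\}$, where $\bar b$ is the complement of $b$. Relative to the uniform law on $\mathcal S_0$, the law $Q_{a,\xi}$ has a density $\omega_\xi(a_s)$, where*

$$\omega_0+\omega_1=2,\qquad\omega_0=0\text{ on }W,\qquad\omega_0\ge K^{-k}\text{ off }W.$$

### 3.2 From Hidden Bits to Linear Rewards

To obtain the full exponent $e^R$, we must place all patterns outside $W$ near the bottom of the reward range. A low-degree polynomial does this.

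**Lemma 3.2.** *For $\gamma\in(0,1/2]$, there is a polynomial $g$ on $\{0,1\}^K$ of degree at most $t=2\lceil\sqrt{8K/\gamma}\rceil$ with $g=1$ on $W$ and $g\in[-1,-1+\gamma]$ off $W$.*

Fix $\gamma\in(0,1/2]$ and $A\ge1$, and suppose $n,R\le d^A$. Let $J=\lceil t/\gamma\rceil$. Since $J=O_{\gamma,H}(\sqrt\ell)$, we can choose $\ell$ so large that $\ell\ge AJ+2$. Set

$$d=m^J,\qquad N=m^{J-t}\ge d^{1-\gamma},\qquad L=(1-\gamma)R,\qquad M=4K^k.$$

Then $n+2m\le m^\ell$.

**The family $\mathcal F(p,\lambda)$.** Let $p\in(0,1/2]$ and $\lambda\in(0,1]$. An instance is indexed by seeds $a^1,\dots,a^N\in\{0,1\}^m$. The prompts are the pairs $(j,s)\in[N]\times\mathcal S_0$ and a dummy prompt $\bot$.

- With probability $1-\lambda$, the prompt is $\bot$, and $u^\star(\bot)=0$.
- Otherwise, draw $j$ uniformly, $\xi\sim\mathrm{Ber}(p)$ and $s\sim Q_{a^j,\xi}$. Set $u^\star(j,s)=R\,g(a^j_s)$.

These rewards are linear. Expand $g(a_s)$ in the multilinear monomials of $a$ of degree at most $t$, of which there are at most $m^t$. The coefficient vector has a norm $G$ that does not depend on $s$ or $m$. Divide it by $G$ and place it in the $j$-th of $N$ blocks of length $m^t$ to obtain $x(j,s)$. Put $x(\bot)=0$.

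Block $j$ of $\theta^\star$ lists the monomials of $a^j$, multiplied by $RG$, so we take $\Lambda=RG\sqrt d$. There are only $\mathrm{poly}(d)$ prompts, which gives a separation oracle for $\Theta$. Finally, $\theta^\star$ lies in a known set of size at most $2^{mN}\le2^d$. Hence (3) applies with $\log|\Theta_0|\le d$.

Call $2\xi-1$ the *surrogate label*, and let $\tilde q(j,s)=\mathbb P[\xi=1\mid j,s]$.

**Lemma 3.3.** *At every prompt $(j,s)$, we have $|\tilde q-q|\le\max\{Mp,e^{-L}\}$.*

Surrogate labels can be produced from the generator's output without knowing its seed. This leads to the following reduction.

**Theorem 3.4 (Meta theorem).** *Let Assumption 2.3 hold, and equip each instance of $\mathcal F(p,\lambda)$ with a Huber adversary. Consider a polynomial-time simulator that receives an index $j$, all seeds except $a^j$, and $n$ independent pairs $(E,P(a^j_E))$. Suppose that, for all seeds and all $j$, its output is within total variation $1/10$ of the observed dataset. Then no efficient learner attains accuracy $3^{-K}\lambda p/1400$.*

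## 4 Private Alignment: Log Loss

### 4.1 Lower Bound

Under randomized response, a discrepancy of order $p$ is invisible until a block has about $v/p^2$ labels. Failing to learn, however, costs order $p$ rather than $p^2$. This mismatch gives our first main result, proved in Appendix C.1.

**Theorem 4.1.** *Let Assumption 2.3 hold. For every $\gamma\in(0,1/2]$ and $A\ge1$, there is $\kappa>0$ with the following property. Let $n,R\le d^A$, $\epsilon\in(0,\infty)$ and $\alpha=0$. Then, on a family $\mathcal F(p,\lambda)$, no efficient learner attains accuracy*

$$\kappa\cdot\min\left\{1,\ \sqrt{\frac{v\,d^{1-\gamma}}{n}},\ e^{(1-\gamma)R}\,\frac{v\,d^{1-\gamma}}{n}\right\}.$$

On the same family, the private MLE has error $O(c^2d/n)$. An efficient learner must either accept an $n^{-1/2}$ rate or pay a factor $e^{(1-\gamma)R}$ in front of $1/n$.

### 4.2 Upper Bound

The matching estimator is the de-biased log loss (Natarajan et al., 2013; Chowdhury et al., 2024). Let $F(u)=\log(1+e^u)$.

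> **Algorithm 1 (De-biased log loss).**
> 1. Find $\hat\theta\in\Theta$ that minimizes the convex function $\frac1n\sum_{i=1}^n\big[F(u_\theta(s_i))-Y_i\,u_\theta(s_i)\big]$ to within $1/n$.
> 2. Output $\hat q=\sigma(u_{\hat\theta})$.

The ellipsoid method implements this in polynomial time. We allow corruption in the guarantee, for use in Section 5. The proof is in Appendix C.2.

**Theorem 4.2.** *Let $D=d\log(3\Lambda cn)+\log(1/\delta)$ and $\bar\zeta=\sqrt{vD/n}+\bar\alpha$. Under CTL or LTC, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathcal E(\hat q)\lesssim R\left(\frac Dn+\min\{\bar\zeta,\ e^R\bar\zeta^{\,2}\}\right).$$

**Implications.** The two theorems agree in the exponents of $n$, $d$, $v$ and $e^R$ in the privacy cost. For example, take $\epsilon=1$, $\beta=1/2$, $n=d^A$ with $A>1$, and $R=\log n$. The private MLE has gap $\tilde O(d/n)$, while the best efficient gap is $\sqrt{d/n}$ up to arbitrarily small powers of $d$. Without privacy we have $v=0$, and Algorithm 1 attains $\tilde O(d/n)$. The computational gap is therefore caused by privacy alone.

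## 5 Private and Robust Alignment: A Sharp Threshold

### 5.1 Above the Threshold

Lemma 3.3 is a pointwise bound, so a Huber adversary can absorb the discrepancy exactly. Additional samples then cannot reveal it. The proof is in Appendix D.1.

**Theorem 5.1.** *Let Assumption 2.3 hold. For every $\gamma\in(0,1/2]$ and $A\ge1$, there is $\kappa>0$ with the following property. Let $n,R\le d^A$, $\epsilon\in(0,\infty]$ and*

$$\bar\alpha\ge2e^{-(1-\gamma)R}.$$

*Then, under either CTL or LTC, there is a family $\mathcal F(p,1)$ with oblivious adversaries on which no efficient learner attains accuracy $\kappa\bar\alpha$.*

By (3), exhaustive search has error $O(\bar\alpha^2)$ on these instances once $n\ge c^2d/\bar\alpha^2$. Theorem 4.2 matches the lower bound up to the factor $R$.

### 5.2 Below the Threshold

For $\bar\alpha<e^{-R}$, Theorem 4.2 gives only the floor $Re^R\bar\alpha^2$. To remove the exponential factor, we test the residual of a forecast $h$ against

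$$\Psi(h,u)=\sigma'(h)(h-u)+(h-u)^\nu,\qquad\nu\ge3\text{ odd}.$$

The first term imitates $\sigma(h)-\sigma(u)$ for nearby arguments, and the second takes over for distant ones. Below the threshold, corruption can mislead the test only when $|h-u|$ is so small that the second term is at most $\bar\alpha$.

The test is polynomial in $u$, so it is linear in a lifted parameter. Define

$$\Phi(s,h)=\Big(\sigma'(h)\,(h,-x(s)),\ (h,-x(s))^{\otimes\nu}\Big),\qquad\Omega^\star=\Big((1,\theta^\star),\ (1,\theta^\star)^{\otimes\nu}\Big).$$

Then $\langle\Omega^\star,\Phi(s,h)\rangle=\Psi(h,u^\star(s))$. We choose forecasts by the root-finding step of defensive forecasting (Vovk et al., 2005).

> **Algorithm 2 (Lifted forecasting).** Set $\Omega_1=0$ and $\eta=(\Lambda/R)^\nu/(c\sqrt n)$. For $i=1,\dots,n$:
> 1. Project $\Omega_i$ onto $\{\Omega:\langle\Omega,\Phi(s_i,-R)\rangle\le0\le\langle\Omega,\Phi(s_i,R)\rangle\}$ to obtain $\Omega_i'$.
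> 2. By bisection, find $h_i\in[-R,R]$ with $|\langle\Omega_i',\Phi(s_i,h_i)\rangle|\le1/n$.
> 3. Set $\Omega_{i+1}=\Omega_i'+\eta\,(\sigma(h_i)-Y_i)\,\Phi(s_i,h_i)$.
>
> Output $\hat q(s)=\frac1n\sum_i\sigma(h_i(s))$, where $h_i(s)$ results from steps 1–2 with $s$ in place of $s_i$.

The following guarantee is proved in Appendix D.2.

**Theorem 5.2.** *Fix $\gamma>0$ and an odd integer $\nu\ge1+1/\gamma$. Suppose that*

$$\bar\alpha\le(4e^R)^{-(1+\gamma)}.$$

*Then Algorithm 2 runs in time $\mathrm{poly}(n,d^\nu,\log(c\Lambda))$ and, under CTL or LTC, satisfies*

$$\mathbb E\,\mathcal E(\hat q)\le23\,\bar\alpha^2+\frac{11\,c\,(4R\Lambda)^\nu}{\sqrt n}.$$

**Remark 5.3 (Adaptivity).** Algorithm 2 uses neither $\alpha$ nor the order of corruption. Its proof also covers history-dependent adversaries. Lemma 2.1(a) converts its output to a policy.

**Implications.** Let $\bar\alpha=1/d$ and $R=\varrho\log d$, with $\Lambda$ and $c$ polynomially bounded.

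- If $\varrho<1$, polynomial time and sample size give error $O(d^{-2})$, which is the statistical floor.
- If $\varrho>1$, they give $O(d^{-1}\log d)$ and cannot give $o(d^{-1})$. The statistical floor is still of order $d^{-2}$.

## 6 Conclusion

Under a standard pseudorandomness conjecture, we determined how much of the statistical theory of private and robust alignment survives in polynomial time for linear rewards. The de-biased log loss is optimal under privacy. Under corruption, the quadratic floor is attainable below $\bar\alpha=e^{-R}$ and unattainable above it.

Three questions remain open. Our results do not cover the critical window $\bar\alpha=e^{-(1\pm o(1))R}$. We have not optimized the sample size of Algorithm 2. Finally, our hard prompt distributions depend on the unknown reward, and a known distribution might be easier.

## A Detailed Related Work

**Private and robust alignment.** Chowdhury et al. (2024) introduced the de-biased loss for private reward learning, and Zhou et al. (2025a) analyzed it under corruption. Theorem 4.2 is a standard localized analysis of that estimator, included to show that our lower bounds are tight. Zhou et al. (2025b) and Weng et al. (2025) treat general classes without bounding the running time. The lower bounds we know of in this area, such as those of Zhou and Zhang (2024) and Cho and Sun (2026), are information-theoretic.

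**Hardness of learning with label noise.** Decatur et al. (1997) built cryptographic concept classes for which efficient noise-tolerant learning needs extra samples. For halfspaces with random flips, Diakonikolas et al. (2023a, 2023b) proved a quadratic dependence on the accuracy for statistical-query algorithms and low-degree tests. The idea that a region of mass $p$ stays hidden for $1/p^2$ samples comes from their work, which is the closest to Theorem 4.1.

The closest results to Theorem 5.1 concern halfspaces with Massart noise (Diakonikolas and Kane, 2022; Diakonikolas et al., 2022). They also linearize a polynomial through its monomials.

In all of these works the clean labels are deterministic, which corresponds to $R=\infty$. We treat Bradley–Terry labels of finite range, and identify both the factor $e^R$ and the threshold $\bar\alpha=e^{-R}$.

**Techniques.** Local generators were used for hardness of learning by Applebaum et al. (2010) and by Daniely and Vardi (2021). Lemma 3.2 is the Chebyshev approximation of AND due to Nisan and Szegedy (1994). The curvature bound in Appendix C.2 follows Bach (2010). Algorithm 2 combines defensive forecasting with the analysis of online gradient descent (Zinkevich, 2003), and it uses monotonicity of the link as Kakade et al. (2011) do.

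## B Missing Proofs for Sections 2 and 3

### B.1 Detailed Proof of Lemma 2.1

Fix a prompt, and write $u=u^\star(s)$ and $\pi=\hat\pi(\tau_+\mid s)$. Up to an additive constant, the objective is $\pi u+\beta\,\mathrm{Ent}(\pi)$, where $\mathrm{Ent}$ is the binary entropy. Its maximum is $F_\beta(u)=\beta\log(1+e^{u/\beta})$.

(a) Let $I$ be the interval between $u$ and $\hat u$, and let $t_0=\min_{t\in I}|t|$. By (1) and $\beta\le1/2$, the gap is

$$F_\beta(u)-F_\beta(\hat u)-F_\beta'(\hat u)(u-\hat u)\le|I|\int_IF_\beta''\le e^{-2t_0}\min\{|I|^2/\beta,\ 2|I|\}.$$

Also by (1), $|\sigma(u)-\sigma(\hat u)|\ge\frac14e^{-t_0-1}\min\{|I|,1\}$. Since $|I|\le2R$, the gap is at most $16e^2\max\{1/\beta,4R\}$ times the squared error.

(b) Since $|u|\ge1/2$, the squared error is at least $(\sigma(1/2)-1/2)^2>1/70$.

For the gap, assume by symmetry that $u>0$ and $\pi\le1/2$. The objective is increasing on $[0,1/2]$, so the gap is at least

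$$\beta\log\cosh\frac{u}{2\beta}\ge u\log\cosh\tfrac12\ge0.12\,u\ge\frac R{70}.$$

The first inequality holds because $t^{-1}\log\cosh t$ is increasing and $u/(2\beta)\ge1/2$. ∎

### B.2 Detailed Proof of Lemma 3.1

Clearly $b\in W$. Let $w\in W$. Some value $\mu_0$ occurs at least $k$ times in the first half of $w$, and some value $\mu_1$ occurs at least $k$ times in the second half. Every $y\in\{0,1\}^k$ equals $b_T$ for a tuple $T$ that uses only these positions. Hence

$$P(y)=P(\mu_{y_1},\dots,\mu_{y_k})\quad\text{for all }y.$$

Since $P$ is non-constant, $\mu_0\ne\mu_1$. If $(\mu_0,\mu_1)=(1,0)$, then $P$ is invariant under complementation, so $\bar w\in W$ and we replace $w$ by $\bar w$. It thus suffices to show that $(\mu_0,\mu_1)=(0,1)$ forces $w=b$.

Suppose $w_i\ne b_i$. Choose $y$ and a coordinate $j$ such that flipping $y_j$ changes $P(y)$. We may take $y_j=b_i$. Put $T_j=i$, and fill the rest of $T$ with positions where $w$ and $b$ agree, so that $b_T=y$. This is possible because they agree on at least $k$ zeros and $k$ ones. Then $P(w_T)\ne P(b_T)$, a contradiction.

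For the density, summing over the choice of $T$ in $\mathsf{Enc}$ gives

$$\omega_\xi(w)=\sum_{T\in\mathcal T}\frac{\mathbf 1\{P(w_T)\oplus P(b_T)=\xi\oplus1\}}{|\mathcal T_{P(b_T)}|}.$$

Each of $\mathcal T_0$ and $\mathcal T_1$ contributes 1 to $\omega_0+\omega_1$. The sum for $\omega_0$ has a nonzero term exactly when $w\notin W$, and each nonzero term is at least $K^{-k}$. ∎

### B.3 Detailed Proof of Lemma 3.2

The Hamming distance $\mathsf h(w)$ from $w$ to $b$ is affine in $w$. Put $\psi=\mathsf h/K$ if $W=\{b\}$, and $\psi=\mathsf h(K-\mathsf h)/K^2$ otherwise. Then $\psi$ has degree at most 2, vanishes on $W$, and lies in $[\frac1{2K},1]$ off $W$.

Let $C_l$ be the Chebyshev polynomial of degree $l=t/2$. It satisfies $|C_l|\le1$ on $[-1,1]$ and $C_l(1+y)\ge1+l^2y$ for $y\ge0$. Define

$$g=2\cdot\frac{1+C_l(1+\frac1{2K}-\psi)}{1+C_l(1+\frac1{2K})}-1.$$

On $W$, we have $g=1$. Off $W$, the numerator lies in $[0,2]$ and the denominator is at least $l^2/(2K)$. Hence $0\le g+1\le8K/l^2\le\gamma$. ∎

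### B.4 Detailed Proof of Lemma 3.3

By Bayes' rule, $\tilde q=p\omega_1/((1-p)\omega_0+p\omega_1)$, evaluated at $a^j_s$.

If $a^j_s\in W$, then $\tilde q=1$ and $q=\sigma(R)\ge1-e^{-R}$. Otherwise, Lemma 3.1 gives $0\le\tilde q\le2p/(K^{-k}/2)=Mp$, and Lemma 3.2 gives $0\le q\le e^{-L}$. ∎

### B.5 Detailed Proof of Theorem 3.4

Let $\mu=3^{-K}$, and suppose that an efficient learner attains accuracy $\mu\lambda p/1400$. We build a distinguisher that uses $n+2m\le m^\ell$ challenge pairs.

1. Draw $j\in[N]$ and all seeds other than $a^j$ uniformly.
2. Run the simulator on the first $n$ pairs, and run the learner on the result. Reject if either exceeds its time bound or fails to give a valid output.
3. Let $f$ be the indicator that the learned predictor, or the learned probability of $\tau_+$, exceeds $1/2$.
4. Use the next $2m$ pairs to encrypt $\xi=0$ and $\xi=1$, $m$ times each. Accept if the average of $f(j,\cdot)$ on the encryptions of 1 exceeds its average on the encryptions of 0 by more than $\mu/2$.

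**Random bits.** Here $o\oplus\xi$ is uniform and independent of $E$. The two kinds of encryption therefore have the same law, and they are independent of $f$. By Hoeffding's inequality, we accept with probability $o(1)$.

**Pseudorandom bits.** Identify $a^j$ with the challenge seed. The tuple of seeds is then uniform and independent of $j$. Let $\mathrm{err}_i$ be the probability that $f\ne\mathbf 1\{u^\star>0\}$ on a prompt from block $i$.

First suppose the learner received the true dataset. By Lemma 2.1(b), with probability at least $2/3$,

$$\frac1N\sum_i\mathrm{err}_i\le\frac{70}{\lambda}\cdot\frac{\mu\lambda p}{1400}=\frac{\mu p}{20}.$$

In that experiment, $j$ is independent of the seeds and of $f$. Markov's inequality gives $\mathrm{err}_j\le\mu p/2$ with probability at least $\frac23\cdot\frac9{10}=0.6$. With the simulated dataset, this probability is at least $0.5$.

With probability $1-o(1)$, the seed $a^j$ has at least $0.4m$ zeros and $0.4m$ ones. For large $m$, a uniform $s\in\mathcal S_0$ then has $a^j_s=b$ with probability at least $\mu$. By Lemma 3.1, the event $a^j_s\in W$ has probability at least $2\mu$ under $Q_{a^j,1}$ and probability 0 under $Q_{a^j,0}$. Consequently, when $\mathrm{err}_j\le\mu p/2$,

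$$Q_{a^j,1}(f=1)\ge2\mu-\frac{\mathrm{err}_j}{p}\ge\frac{3\mu}2,\qquad Q_{a^j,0}(f=1)\le\frac{\mathrm{err}_j}{1-p}\le\frac\mu2.$$

Given the seeds and $j$, the last $2m$ pairs are independent of $f$. Hoeffding's inequality shows that we accept with probability at least $1/2-o(1)$. The advantage exceeds $1/3$ for all large $m$, contradicting Assumption 2.3. ∎

## C Missing Proofs for Section 4

### C.1 Detailed Proof of Theorem 4.1

Let $\zeta_0=\sqrt{vN/n}$, and choose

$$p=\tfrac12\min\big\{1,\max\{\zeta_0,e^{-L}\}\big\},\qquad\lambda=\frac{\min\{1,\ \zeta_0^2e^{2L}\}}{50M^2}.$$

Since $e^{-L}\le2p\le Mp$, Lemma 3.3 gives $|\tilde q-q|\le Mp$.

The simulator samples $\bot$ and the blocks other than $j$ exactly, since it knows their seeds. In block $j$, it draws $\xi$, encrypts it with a fresh pair, and applies randomized response to the surrogate label. The prompts have exactly the correct law.

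Randomized response maps a label probability $q$ to $q'=\frac12+(q-\frac12)/c$, and $q'(1-q')\ge v/c^2$. At a prompt in block $j$, the $\chi^2$-divergence between the simulated and true observed labels is therefore at most $(\tilde q-q)^2/v$. Since KL divergence is at most $\chi^2$-divergence, the two datasets satisfy

$$\mathrm{KL}\le n\cdot\frac\lambda N\cdot\frac{M^2p^2}{v}=\frac{\lambda M^2p^2}{\zeta_0^2}\le\frac1{50}.$$

The last step uses $p\le\zeta_0$ if $\zeta_0\ge e^{-L}$, and $p\le e^{-L}$ otherwise. By Pinsker's inequality, the total variation distance is at most $1/10$, so Theorem 3.4 applies. The same two cases give

$$\lambda p=\frac{\min\{1,\ \zeta_0,\ e^L\zeta_0^2\}}{100M^2}.$$

The theorem follows from $N\ge d^{1-\gamma}$. ∎

### C.2 Detailed Proof of Theorem 4.2

Let $\iota=D/n$. We may assume $\iota\le1$, since $\mathcal E\le1$. For $\theta\in\Theta$, put $\Delta=u_\theta-u^\star$, so that $|\Delta|\le2R$. The excess loss on one sample is

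$$Z=\mathsf{kl}-(Y-q)\Delta,\qquad\mathsf{kl}=F(u_\theta)-F(u^\star)-q\Delta.$$

Here $\mathsf{kl}$ is the KL divergence between Bernoulli laws with means $q$ and $\sigma(u_\theta)$. Thus $2(\sigma(u_\theta)-q)^2\le\mathsf{kl}\le2R$. Integrating the second inequality of (1) twice gives

$$\mathsf{kl}\ge q(1-q)\big(e^{-|\Delta|}+|\Delta|-1\big)\ge\frac{q(1-q)\Delta^2}{2+|\Delta|}\ge\frac{q(1-q)\Delta^2}{4R}.\tag{4}$$

Write $X=\mathbb E\,\mathsf{kl}$ and $\|\Delta\|^2=\mathbb E\Delta^2$. Since $q(1-q)\ge e^{-R}/4$,

$$\|\Delta\|\le\min\big\{2R,\ 4\sqrt{Re^RX}\big\}.\tag{5}$$

By (2), $\mathbb E[(Y-q)^2\mid s]\le v+q(1-q)+\bar\alpha$. Together with (2) and (4), this yields

$$\mathbb EZ\ge X-\bar\alpha\|\Delta\|,\qquad\mathbb EZ^2\le12RX+2(v+\bar\alpha)\|\Delta\|^2,\qquad|Z|\le2Rc.$$

Take a $1/(cn)$-net of $\Theta$ with at most $(3\Lambda cn)^d$ points. The loss is $c$-Lipschitz in $\theta$, so the net point nearest to $\hat\theta$ has empirical excess loss at most $2/n$. By Bernstein's inequality and a union bound over the net, with probability at least $1-\delta$ that point satisfies

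$$X\lesssim\bar\alpha\|\Delta\|+\sqrt{R\iota X}+\sqrt{(v+\bar\alpha)\iota}\,\|\Delta\|+Rc\iota.$$

Use $\sqrt{\bar\alpha\iota}\le\bar\alpha+\iota$ and $\|\Delta\|\le2R$, and absorb $\sqrt{R\iota X}$ by the AM–GM inequality. This gives $X\lesssim\bar\zeta\|\Delta\|+Rc\iota$. By (5),

$$X\lesssim R\min\{\bar\zeta,\ e^R\bar\zeta^{\,2}\}+Rc\iota.$$

Next, $c\iota\le\iota+2\sqrt v\,\iota$. The term $2\sqrt v\,\iota$ is at most both $2\bar\zeta$ and $\iota+\bar\zeta^{\,2}$. This proves the claim for the net point. Passing to $\hat\theta$ changes each prediction by at most $1/n$. ∎

## D Missing Proofs for Section 5

### D.1 Detailed Proof of Theorem 5.1

Take $\lambda=1$ and $p=\bar\alpha/(2M)$. Lemma 3.3 and the hypothesis on $\bar\alpha$ give $|\tilde q-q|\le\bar\alpha/2$. Hence

$$B_s=\frac12+\frac{(1-\alpha)(\tilde q(s)-q(s))}{\bar\alpha}\tag{6}$$

lies in $[0,1]$ at every prompt $s$, and defines an oblivious adversary.

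Under CTL, the corrupted label has probability $(1-\alpha)q+\alpha B_s=(1-\alpha)\tilde q+\alpha/2$ of being 1 before randomized response. Under LTC, the observed label has probability $(1-\alpha)(\frac12+(q-\frac12)/c)+\alpha B_s$ of being 1. In both orders, we obtain

$$\mathbb P[z=1\mid s]=\frac12+\frac{(1-\alpha)(\tilde q(s)-\frac12)}{c}.$$

The simulator draws a block and a bit $\xi$, and encrypts $\xi$. It uses a supplied pair in block $j$ and generates its own pair in the other blocks. It then draws $z\in\{-1,1\}$ with mean $(1-\alpha)(2\xi-1)/c$. By the definition of $\tilde q$, this reproduces the observed law exactly. Theorem 3.4 completes the proof. ∎

### D.2 Detailed Proof of Theorem 5.2

**Step 1: A pointwise inequality.** For $h,u\in[-R,R]$, let $\Gamma=\sigma(h)-\sigma(u)$ and $\Psi=\Psi(h,u)$. These have the same sign. We claim that

$$\Gamma^2\le2e\,(|\Gamma|-\bar\alpha)\,|\Psi|+23\bar\alpha^2.\tag{7}$$

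If $|h-u|\le1$, then (1) gives

$$|\Gamma|/e\le\sigma'(h)|h-u|\le e|\Gamma|.$$

If $|h-u|>1$, then $|\Psi|\ge1\ge|\Gamma|$. So $|\Psi|\ge|\Gamma|/e$ in all cases.

When $|\Gamma|\ge\bar\alpha$, it follows that $2e(|\Gamma|-\bar\alpha)|\Psi|\ge2\Gamma^2-2\bar\alpha|\Gamma|\ge\Gamma^2-\bar\alpha^2$. This proves (7) in that case.

Now let $|\Gamma|<\bar\alpha$. Since $\nu/(\nu-1)\le1+\gamma$, the hypothesis gives $4e^R\bar\alpha\le\bar\alpha^{1/\nu}$. By (1),

$$|h-u|\le4e^R|\Gamma|\le\bar\alpha^{1/\nu}\le1.$$

Hence $|\Psi|\le(e+1)\bar\alpha$. The right side of (7) is then at least $(23-2e(e+1))\bar\alpha^2\ge\bar\alpha^2>\Gamma^2$.

**Step 2: The forecasts pass the test.** We have $\|\Phi\|\le(2R)^\nu$ and $\|\Omega^\star\|\le(2\Lambda)^\nu$. Since $|u^\star|\le R$, the cone in step 1 of the algorithm contains $\Omega^\star$. Projection therefore does not increase the distance to $\Omega^\star$.

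After projection, the function $h\mapsto\langle\Omega_i',\Phi(s_i,h)\rangle$ has a root in $[-R,R]$ by continuity. The cone also contains 0, so $\|\Omega_i'\|\le\sqrt n(2\Lambda)^\nu$. The function's Lipschitz constant is thus polynomial in $n$ and $\Lambda^\nu$, and bisection ends after logarithmically many steps. Each projection involves only two halfspaces, which gives the stated running time.

Let $\Psi_i=\Psi(h_i,u^\star(s_i))$. Expanding the update and using (2),

$$\|\Omega_{i+1}-\Omega^\star\|^2\le\|\Omega_i-\Omega^\star\|^2-2\eta(\sigma(h_i)-Y_i)\Psi_i+\frac{2\eta c}{n}+\eta^2c^2(2R)^{2\nu}.$$

Summing over $i$ and substituting $\eta$, we get, for every realization of the data,

$$\sum_{i=1}^n(\sigma(h_i)-Y_i)\Psi_i\le c(4R\Lambda)^\nu\sqrt n+c\le2c(4R\Lambda)^\nu\sqrt n.\tag{8}$$

**Step 3: Taking expectations.** Let $\Gamma_i=\sigma(h_i)-q(s_i)$. The forecast $h_i$ is determined by the past and $s_i$. Conditionally on these, (2) shows that the $i$-th summand of (8) has mean at least $(|\Gamma_i|-\bar\alpha)|\Psi_i|$. Combining (7) and (8),

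$$\frac1n\sum_{i=1}^n\mathbb E\,\Gamma_i^2\le23\bar\alpha^2+\frac{4e\,c\,(4R\Lambda)^\nu}{\sqrt n}.$$

Since $s_i$ is independent of $\Omega_i$, we have $\mathbb E\,\Gamma_i^2=\mathbb E\,\mathcal E(\sigma(h_i(\cdot)))$. Convexity of $\mathcal E$ and $4e<11$ finish the proof. ∎

## E Further Discussions

**A weaker assumption.** Suppose Assumption 2.3 holds with no bound on $k$. Replace the polynomial of Lemma 3.2 by $g=\frac1{4K}-\psi$ and take $t=2$. Then $J$ does not depend on $\ell$, so we can still choose $\ell\ge AJ+2$. This $g$ is positive exactly on $W$, and $\frac1{4K}\le|g|\le1$.

The proofs go through with $L=R/(4K)$, once the constant 70 in Lemma 2.1(b) is replaced by one depending on $K$. Theorems 4.1 and 5.1 therefore hold under the assumption of Daniely and Vardi, with $(1-\gamma)R$ replaced by $\gamma'R$ for some $\gamma'=\gamma'(\gamma,A)>0$.

**The statistical floor.** The last lower bound in Table 1 is the usual two-point argument (Zhou and Zhang, 2024). Take a single prompt with $q=\frac12\pm\frac{\bar\alpha}8$. The adversary (6) with $\tilde q=\frac12$ makes the observed label a fair coin in both cases. On one of the two instances, any learner therefore has $\mathcal E\ge\bar\alpha^2/64$ with probability at least $1/2$.
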